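# Sharp lower bounds for testing exponential against log GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far specification tests for the EGARCH model can be extended when their level must hold for every innovation law. We show that a stationary, invertible Log-GARCH process with regular symmetric innovations and sign-independent slopes is, on every finite window, a total variation limit of EGARCH processes of fixed order with growing coefficients. Hence no test of the EGARCH(1,2) hypothesis has power above its level against such a Log-GARCH(1,1), at any sample size. For EGARCH(1,$\ell$) nulls and first-order alternatives with such innovations and positive slopes, we find exactly which alternatives are hidden in this way. If the news coefficients of the null are bounded by $M$, the hidden alternatives become detectable at $n\asymp M^2$ observations. For alternatives without leverage and the smallest relevant $\ell$, we compute the optimal limiting power at this rate. In the reverse direction, the Log-GARCH(1,1) hypothesis with persistence below one can be tested uniformly against a Gaussian EGARCH(1,1) with positive coefficients.

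---

Exponential GARCH (Nelson, 1991) and Log-GARCH models both describe the log-volatility by a linear recursion, and a practitioner needs some way of choosing between them. Francq, Wintenberger and Zakoïan (2016) (FWZ), building on their 2013 paper, proposed Lagrange multiplier and portmanteau tests for this purpose. Write $s_t$ for the sign of the return $\epsilon_t$. Their AS-Log-GARCH($p,q$) model is
$$
\epsilon_t=\sigma_t\eta_t,\qquad \log\sigma_t^2=\omega+\sum_{i=1}^q\big(\omega_{i-}1_{\{s_{t-i}=-\}}+\alpha_{i,s_{t-i}}\log\epsilon_{t-i}^2\big)+\sum_{j=1}^p\beta_j\log\sigma_{t-j}^2, \tag{0.1}
$$
and the EGARCH($r,\ell$) model is
$$
\epsilon_t=\tilde\sigma_t\tilde\eta_t,\qquad \log\tilde\sigma_t^2=\tilde\omega+\sum_{j=1}^r\tilde\beta_j\log\tilde\sigma_{t-j}^2+\sum_{k=1}^{\ell}\gamma_{k,s_{t-k}}|\tilde\eta_{t-k}|. \tag{0.2}
$$
In both, the innovations are iid with unit second moment and otherwise unspecified law. We call the $\alpha_{i\pm}$ slopes and the $\gamma_{k\pm}$ news coefficients.

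Comparing volatilities, FWZ conclude that the Log-GARCH class is the richer one, and they regard the two models as incompatible for a single series. Their test of the EGARCH hypothesis (their Theorem 4.2) requires order (1,1), a compact parameter set and continuous invertibility, and its level is established pointwise. Invertibility is usually seen as the main obstacle (Straumann and Mikosch, 2006; Sorokin, 2011; Wintenberger, 2013). One might therefore hope that a method which never reconstructs the volatility could test the whole EGARCH hypothesis.

We show that no method can, because EGARCH *returns* can imitate Log-GARCH returns. For instance, take any of the five AS-Log-GARCH models fitted in Table 1 of FWZ, with Gaussian innovations. Every valid test of the EGARCH(1,2) hypothesis has power at most its level against it. The same holds for the EGARCH(1,1) hypothesis against a Gaussian Log-ARCH(1) with equal slopes.

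The obstacle is the size of the news coefficients. Against the first-order alternatives considered below, the invertibility and fourth-moment assumptions can be dropped, and compactness can be relaxed to $|\gamma_{k\pm}|=o(\sqrt n)$. This rate is sharp. The imitating processes are extreme: their innovations have modulus close to one, and they lie outside the assumptions of FWZ, so there is no conflict with their theorem.

We know of no earlier lower bound for this testing problem. Deducing untestability from total variation approximation goes back to Bahadur and Savage (1956); see also Romano (2004). The closest time series result is that of Bickel and Bühlmann (1996, 1997) on the closure of linear processes. It uses unbounded orders, and rules out consistent tests of linearity at levels below $e^{-1}$. Here the order is fixed, all nontrivial power is ruled out at every level, and there are matching tests.

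Several of our tools are borrowed. The additive structure of log-squared EGARCH returns was used by Zaffaroni (2009) and Hafner and Linton (2017). Identification of a linear filter from higher-order spectra is due to Lii and Rosenblatt (1982). The quadratic form (1.2) is the Fisher information of noncausal filters (Breidt, Davis, Lii and Rosenblatt, 1991; Gassiat, 1993). The Gaussian limit problem of Section 4 is that of equivalence testing (Romano, 2005).

Section 1 fixes the framework and Section 2 constructs the imitating processes. Section 3 shows that their rate is optimal, and Section 4 gives the exact constant. Section 5 treats the reverse problem.

## 1. The power envelope

Let $\mathcal E_{r,\ell}(M)$, $M\le\infty$, be the set of laws of the stationary solutions of (0.2) such that $1-\sum_j\tilde\beta_jz^j\ne0$ for $|z|\le1$ and $\max_k|\gamma_{k\pm}|\le M$. The innovation law is arbitrary, subject to $E\tilde\eta_0^2=1$. Following Wintenberger (2013, Definition 1), we call such a process *invertible* if $\tilde\sigma_t$ is a measurable function of the past returns. This is weaker than continuous invertibility.

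Fix a level $a\in(0,1)$. For a null hypothesis $\mathcal Q$ and an alternative $P$, the power envelope is
$$
\pi_n(P,\mathcal Q)=\sup\Big\{E_P\varphi:\ \varphi=\varphi(\epsilon_1,\dots,\epsilon_n)\in[0,1],\ \sup_{Q\in\mathcal Q}E_Q\varphi\le a\Big\}\in[a,1].
$$

In Sections 2–4, $P$ is the law of the stationary solution of (0.1). Put
$$
Z_t=\log\epsilon_t^2,\qquad h_t=\log\sigma_t^2,\qquad \xi_t=\log\eta_t^2-E\log\eta_0^2 .
$$
We use the following assumptions on $P$.

- **B1:** $\eta_0$ has a symmetric density, continuous and positive at $0$. The density $f$ of $\xi_0$ is positive and $C^3$. For $i=1,2,3$, the variable $\sup_{|x|\le1}|(\log f)^{(i)}(\xi_0+x)|$ has moments of all orders.
- **B2:** $\alpha_{i+}=\alpha_{i-}=\alpha_i$ for all $i$. The polynomials $\mathcal A(z)=1-\sum_i(\alpha_i+\beta_i)z^i$ and $\mathcal B(z)=1-\sum_j\beta_jz^j$ do not vanish for $|z|\le1$.
- **B3:** $p=q=1$ and, dropping the lag index, $\alpha_\pm>0$, $\beta\ge0$ and $\phi_\pm:=\alpha_\pm+\beta<1$.

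Gaussian and standardized Student innovations satisfy **B1**. Under **B3** we set $\ell_0=2$ if $\beta>0$. If $\beta=0$ we set $\ell_0=1$ and regard the model as having order $(0,1)$. When the slopes are equal we write $\alpha$ and $\phi$.

Under **B1**, the signs are iid uniform and independent of $(\xi_t)$, and
$$
\Lambda(x):=Ee^{x\xi_0}\ \text{ is finite for }-\tfrac12<x\le1\text{ and infinite for }x\le-\tfrac12. \tag{1.1}
$$
Hence the law of $\xi_0$ is determined by its moments, and polynomials are dense in $L^2(f)$. Moreover $\xi_0$ is not Gaussian, so it has a nonzero cumulant of some order $\nu\ge3$.

Let $\psi=-f'/f$ and $J=E\xi_0^2\,E\psi^2(\xi_0)$. Integration by parts gives $E\psi(\xi_0)=0$, $E\xi_0\psi(\xi_0)=1$ and $E\psi'(\xi_0)=E\psi^2(\xi_0)$. In particular $J\ge1$. For geometrically decreasing sequences $w,e$ indexed by $\mathbb Z$, with $w_0=0$, define
$$
\langle w,e\rangle=\sum_{j\ne0}w_j(Je_j+e_{-j}),\qquad T_n(x)=\frac1{\sqrt n}\sum_{t,i=1}^nw_{t-i}\,\psi(x_t)\,x_i . \tag{1.2}
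$$
Truncating $w$ and applying the central limit theorem for finitely dependent variables gives
$$
T_n(\xi)\stackrel d\to\mathcal N(0,\langle w,w\rangle). \tag{1.3}
$$

Throughout, $B$ is the lag operator, $b_n=(\log n)^2$, and $C<\infty$ and $\lambda\in(0,1)$ are constants that may change from line to line. For a random variable, $O(x_n)$ means that each of its $L^d$ norms, $d<\infty$, is $O(x_n)$.

## 2. Imitating a Log-GARCH by an EGARCH

**Theorem 2.1 (No test of the full EGARCH hypothesis).** *Assume **B1**–**B2**, and let $r=\max(p,q)$ and $\ell=\max(p+1,q)$. If $M_n/\sqrt n\to\infty$, there are invertible $Q_n\in\mathcal E_{r,\ell}(M_n)$, with bounded symmetric innovations, such that the total variation distance between the laws of $(\epsilon_1,\dots,\epsilon_n)$ under $P$ and $Q_n$ tends to $0$. Consequently*
$$
\pi_n\big(P,\mathcal E_{r,\ell}(\infty)\big)=a\qquad\text{for every }n\ge1 .
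$$

The idea is to deliver each shock one period early. The EGARCH innovation at date $t$ has the sign of $\eta_t$, and its modulus differs from a constant by a small multiple of $\xi_{t+1}$. A large news coefficient then brings $\xi_{t+1}$ to full size at date $t+1$. The following lemma measures the trace that the shock leaves at date $t$.

**Lemma 2.1.** *Assume **B1**. Let $H$ be a random element independent of $\xi=(\xi_1,\dots,\xi_n)$, and let $R=\xi+V$, where*
$$
V_t=v_{t0}+\sum_{i=1}^nv_{ti}(\xi_i).
$$
*The numbers $v_{t0}$ and the $C^1$ functions $v_{ti}$ depend on $n$ and $H$. Suppose that $\sum_tv_{t0}^2\to0$ in probability, that $v_{ti}(0)=0$, and that*
$$
\sup_x|\sqrt n\,v_{ti}'(x)-w_{t-i}|\le\varepsilon_{ni}\lambda^{|t-i|},\qquad \varepsilon_{n1}=O(1),\quad\max_{i\ge2}\varepsilon_{ni}\to0,
$$
*with nonrandom $\varepsilon_{ni}$ and a fixed $w$ as in (1.2). Then the laws of $(H,R)$ and $(H,\xi)$ are mutually contiguous, and their log-likelihood ratio is $T_n-\frac12\langle w,w\rangle+o_P(1)$.*

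**Proof:** It suffices to argue conditionally on $H$, with $\sum_tv_{t0}^2\to0$. The Jacobian matrix $\dot V=(v'_{ti}(\xi_i))$ has operator norm $O(n^{-1/2})$ and Hilbert–Schmidt norm $O(1)$, uniformly in $\xi$. So for large $n$ the map $\xi\mapsto R$ is a diffeomorphism of $\mathbb R^n$, and the log-likelihood ratio at the point $R$ is
$$
L_n=\sum_t\{\log f(\xi_t)-\log f(\xi_t+V_t)\}-\log\det(I_n+\dot V).
$$
Put $V_t^0=n^{-1/2}\sum_iw_{t-i}\xi_i$. For every $d$, the assumptions give $\sum_t\|V_t-V_t^0\|_d^2\to0$ and $\sum_t\|V_t\|_d^3\to0$. In particular $\max_t|V_t|\to0$ in probability. By Taylor's formula, **B1** and Hölder's inequality,
$$
L_n=\sum_t\{\psi(\xi_t)V_t-v_{tt}'(\xi_t)\}+\frac12\sum_t\psi'(\xi_t)V_t^2+\frac12\operatorname{tr}\dot V^2+o_P(1).
$$

Let $r_{ti}(x)=v_{ti}(x)-n^{-1/2}w_{t-i}x$. The first sum equals
$$
T_n(\xi)+\sum_t\psi(\xi_t)v_{t0}+\sum_{t,i}\{\psi(\xi_t)r_{ti}(\xi_i)-1_{\{t=i\}}r_{tt}'(\xi_t)\}.
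$$
The terms of the double sum are centered, by integration by parts when $t=i$. Their $L^2$ norms are at most $Cn^{-1/2}\varepsilon_{ni}\lambda^{|t-i|}$, and two of them are independent unless they share an index. Thus the double sum tends to $0$ in $L^2$, as does $\sum_t\psi(\xi_t)v_{t0}$.

Replacing $V$ by $V^0$ and using the ergodic theorem, we get $\sum_t\psi'(\xi_t)V_t^2\to J\sum_jw_j^2$ in probability. Also $\operatorname{tr}\dot V^2\to\sum_jw_jw_{-j}$. Therefore
$$
L_n=T_n(\xi)+\tfrac12\langle w,w\rangle+o_P(1).
$$
By (1.3), the limit law is normal with mean equal to half its variance. This implies mutual contiguity by Le Cam's first lemma (van der Vaart, 1998, Example 6.5). Finally, the same estimates give
$$
T_n(R)-T_n(\xi)=\frac1{\sqrt n}\sum_{t,i}w_{t-i}\{\psi'(\xi_t)V^0_t\xi_i+\psi(\xi_t)V^0_i\}+o_P(1)=\langle w,w\rangle+o_P(1),
$$
so that $L_n=T_n(R)-\frac12\langle w,w\rangle+o_P(1)$. $\Box$

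**Proof of Theorem 2.1:** We give the construction in a slightly more general form, which is needed in Section 4.

*i) Construction.* Let $\kappa=\kappa_n\neq0$ be $O(n^{-1/2})$. Take fixed polynomials $\dot{\mathcal A}$ and $\dot{\mathcal B}$, of degrees at most $r$ and $\ell-1$, with $\dot{\mathcal A}(0)=0$. Set
$$
\tilde{\mathcal A}=\mathcal A+\kappa\dot{\mathcal A},\qquad \tilde{\mathcal B}=\mathcal B+\kappa\dot{\mathcal B}=\sum_j\theta_jz^j,\qquad\mathcal O(z)=\sum_i\omega_{i-}z^i .
$$
With $\chi_t=\xi_t1_{\{|\xi_t|\le b_n\}}$, define
$$
\tilde\eta_t=c\,s_t\Big(1+\frac\kappa2\chi_{t+1}\Big),\qquad c\gamma_{k+}=\frac2\kappa\theta_{k-1},\qquad c\gamma_{k-}=c\gamma_{k+}+\omega_{k-}, \tag{2.1}
$$
where $c=1+O(|\kappa|)$ is chosen so that $E\tilde\eta_0^2=1$. For large $n$ the $\tilde\eta_t$ are iid, bounded and symmetric, with signs $s_t$.

Let $Q_n$ be the EGARCH law with these innovations and news coefficients, and with autoregressive polynomial $\tilde{\mathcal A}$. Denote its log-squared returns by $\tilde Z_t$. For some constant $z^*$,
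$$
Z_t=z^*+\frac{\mathcal O(B)}{\mathcal A(B)}1_{\{s_t=-\}}+\frac{\mathcal B(B)}{\mathcal A(B)}\xi_t ,
$$
and we choose $\tilde\omega$ so that
$$
\tilde Z_t=z^*+\frac{\mathcal O(B)}{\tilde{\mathcal A}(B)}\Big\{1_{\{s_t=-\}}\Big(1+\frac\kappa2\chi_{t+1}\Big)\Big\}+\frac{\tilde{\mathcal B}(B)}{\tilde{\mathcal A}(B)}\chi_t+2\log\Big(1+\frac\kappa2\chi_{t+1}\Big). \tag{2.2}
$$

*ii) Invertibility.* Consider the event
$$
F_t=\Big\{\tilde{\mathcal A}(B)\tilde Z_t=\tilde\omega+\tilde{\mathcal A}(1)\log c^2+c\sum_k\gamma_{k,s_{t-k}}\Big\},
$$
which is determined by the returns up to date $t$. Given the past innovations, $F_t$ prescribes the value of $|\tilde\eta_t|$. The law of $|\tilde\eta_t|$ has exactly one atom, at $c$. So, almost surely on $F_t$, we have $|\tilde\eta_t|=c$ and $\tilde\sigma_t=|\epsilon_t|/c$.

Any long enough run of dates with $|\tilde\eta_t|=c$ produces $\max(r,\ell)$ consecutive events $F_t$. Such a run occurs almost surely before any given date. From there on, (0.2) computes the volatility exactly from the returns.

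*iii) Reduction to Lemma 2.1.* Let $H$ consist of all the signs, of $(\xi_t)_{t\le0}$ and of $\xi_{n+1}$. Then $Z=(Z_1,\dots,Z_n)'$ equals $\mathbf L\xi$ plus a function of $H$, where $\mathbf L$ is the lower triangular Toeplitz matrix with symbol $\mathcal B/\mathcal A$. Its inverse has symbol $\mathcal A/\mathcal B$, whose coefficients decrease geometrically.

Extend $x\mapsto2\log(1+\kappa x/2)$ from $[-b_n,b_n]$ to a $C^1$ function that is affine on each side of this interval. Its derivative is $\kappa+O(\kappa^2b_n)$ everywhere. Let $\hat Z$ be given by (2.2), with this extension and with $\xi_i$ in place of $\chi_i$ for $1\le i\le n$. By (1.1), $\hat Z=\tilde Z$ with probability tending to one.

Put $V=\mathbf L^{-1}(\hat Z-Z)$ and $R=\xi+V$. Outside an event of vanishing probability, the sample from $Q_n$ is the same function of $(H,R)$ as the sample from $P$ is of $(H,\xi)$.

Suppose that $\dot{\mathcal A}=0$ or $\mathcal O=0$. Then the terms of $\hat Z-Z$ that depend on the signs alone cancel, and $V$ has the additive form of Lemma 2.1, with
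$$
\sup|v_{ti}'|\le C|\kappa|\lambda^{|t-i|},\qquad \|v_{t0}\|_2\le C(|\kappa|+\|\chi_0-\xi_0\|_2)\lambda^t+C|\kappa|1_{\{t=n\}} .
$$
If $\mathcal O=0$, expanding (2.2) in $\kappa$ gives more precisely, for $i\ge2$,
$$
v'_{ti}=\kappa w_{t-i}+O(\kappa^2b_n\lambda^{|t-i|}),\qquad \sum_jw_jz^j=\frac{\mathcal A(z)}{z\mathcal B(z)}+\frac{\dot{\mathcal B}(z)}{\mathcal B(z)}-\frac{\dot{\mathcal A}(z)}{\mathcal A(z)} . \tag{2.3}
$$

*iv) Conclusion.* We may assume $M_n<\infty$. Take $\dot{\mathcal A}=\dot{\mathcal B}=0$ and $\kappa=4\max_j|\theta_j|/M_n$. Then $Q_n\in\mathcal E_{r,\ell}(M_n)$ for large $n$, and Lemma 2.1 applies with the zero sequence. The likelihood ratio tends to one, so the total variation distance tends to zero.

In particular the distance tends to zero on any fixed window. Hence every test $\varphi$ of level $a$ for $\mathcal E_{r,\ell}(\infty)$, based on a fixed number of observations, satisfies $E_P\varphi=\lim_nE_{Q_n}\varphi\le a$. $\Box$

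## 3. Test of EGARCH(1,$\ell$)

We now show that no other choice of coefficients and innovation law imitates $P$ at a better rate.

**Theorem 3.1 (Detectable alternatives and the critical rate).** *Assume **B1** and **B3**, and fix $\ell\ge1$.*

*(i) If $\alpha_+\ne\alpha_-$ or $\ell<\ell_0$, then $\pi_n(P,\mathcal E_{1,\ell}(\infty))\to1$.*

*(ii) If $\alpha_+=\alpha_-$ and $\ell\ge\ell_0$, then $\pi_n(P,\mathcal E_{1,\ell}(M_n))$ tends to $1$ when $M_n/\sqrt n\to0$, and to $a$ when $M_n/\sqrt n\to\infty$.*

The case $\alpha_+\neq\alpha_-$ is a statistical counterpart of Proposition 1.1(ii) of FWZ. The leverage effect carried by unequal slopes cannot be imitated, whereas the one carried by $\omega_-$ can.

### 3.1 A screening event

Under **B1** and **B3**, $Z_t$ has an exponential moment, and resampling the innovations before date $t-k$ changes it by $O(\lambda^k)$. It follows that $\max_{1\le t\le n}|Z_t|\le b_n$ with probability tending to one. It also follows that the sample mean of any monomial in finitely many $Z_{t-j}$ and $s_{t-j}$ has variance $O(1/n)$.

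Enumerate these monomials, and let $\delta=\delta_n\to0$ with $\sqrt n\,\delta\to\infty$. Let $S_n$ be the event on which

- all $n$ returns are nonzero and $\max_{1\le t\le n}|Z_t|\le b_n$;
- the sample means of the first $k_n$ monomials are within $\delta$ of their $P$-expectations.

We let $k_n\to\infty$ slowly enough that $P(S_n)\to1$. The next lemma removes the need for moment assumptions under the null.

**Lemma 3.1.** *Let $Q_n$ be laws under which $s_t$ is the sign of $\zeta_t$, for an iid sequence $(\zeta_t)$, and*
$$
X_t:=Z_t-\mu_{s_{t-1}}Z_{t-1}=\sum_{k=0}^\ell g_k(\zeta_{t-k}) \tag{3.1}
$$
*whenever $\zeta_{t-\ell},\dots,\zeta_t\ne0$. The law of $\zeta_0$, the functions $g_k$ and the numbers $\mu_\pm\in[-1,1]$ may depend on $n$. Suppose that $Q_n(S_n)\ge c_0>0$.*

*Then there are sets $G_n\not\ni0$, with $Q_n(\zeta_0\notin G_n)=O(1/n)$, such that the conditional law $Q_n^*=Q_n(\,\cdot\mid\zeta_t\in G_n,\ 1-\ell\le t\le n)$ has the following properties.*

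*(a) $|X_t|\le Cb_n$ under $Q_n^*$ for $1\le t\le n$, and $Q_n(A)\le Q_n^*(A)+O(1/n)$ uniformly in $A\subset S_n$.*

*(b) Every joint moment or cumulant of finitely many $X_t$, conditional on a fixed finite pattern of signs, has the same value under $Q_n^*$ and $P$ up to $O(\delta)$. Under $P$, $X_t$ is defined with the same $\mu_\pm$.*

**Proof:** Since $Q_n(S_n)\ge c_0$, we have $Q_n(\zeta_0=0)=O(1/n)$. Set $g_k(0)=0$ and let $X_t'$ be the right-hand side of (3.1). The variables $X'_{\ell+1},X'_{2(\ell+1)},\dots$ are iid, and on $S_n$ those with index at most $n$ are bounded by $2b_n$. Hence $Q_n(|X'_0|>2b_n)=O(1/n)$.

By Fubini's theorem there are constants $m_k$ with $Q_n(|g_k(\zeta_0)-m_k|>2b_n)=O(1/n)$. For large $n$ this forces $|\sum_km_k|\le(2\ell+4)b_n$. Define
$$
G_n^0=\{x\ne0:\max_k|g_k(x)-m_k|\le2b_n\},\qquad G_n=\{x\ne0:\max_k|g_k(x)-m_k|\le(4\ell+7)b_n\}.
$$
With probability $1-O(1/n)$, the dates $t\in[1-\ell,n]$ with $\zeta_t\notin G_n^0$ all lie in $(\ell,n-\ell]$ and are more than $\ell$ apart. In that case, $\zeta_t\notin G_n$ implies that $\zeta_t=0$ or that $|X'_{t+k}|>3b_n$ for some $k\le\ell$. Neither is possible on $S_n$. This proves (a).

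Let $F$ be a monomial in finitely many $X_{t-j}$ and $s_{t-j}$. It is a polynomial in the $Z_{t-j}$ and $s_{t-j}$ with bounded coefficients, so on $S_n$ its sample mean is within $C\delta$ of $E_PF$. Under $Q_n^*$, the pairs $(X_t,s_t)$ are $\ell$-dependent and bounded by $Cb_n$, so the variance of this sample mean tends to zero. Since $Q_n^*(S_n)\ge c_0-o(1)$, we get $E_{Q_n^*}F-E_PF\to0$.

Applying this to $F^2$ shows that the variance is in fact $O(1/n)$. Hence $E_{Q_n^*}F-E_PF=O(\delta)$. Each sign pattern has positive probability under $P$, and (b) follows. $\Box$

Below, moments under $Q_n^*$ refer to a two-sided iid sequence $(\zeta_t)$ with the law conditioned on $G_n$. We write $E_s$ for expectation under this law given that the sign is $s$.

### 3.2 EGARCH processes that pass the screen

An EGARCH(1,$\ell$) satisfies (3.1) with $\zeta_t=\tilde\eta_t$ and $\mu_\pm=\tilde\beta$. Writing $u$ for the modulus of the innovation and $s$ for its sign, we have
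$$
g_0=\tilde\omega+\log u^2,\qquad g_1=\gamma_{1s}u-\tilde\beta\log u^2,\qquad g_k=\gamma_{ks}u\quad(k\ge2).
$$
Let $\bar g_k=g_k-E_sg_k$ and $\bar u_s=E_su$. The following proposition says that every good imitation resembles (2.1), up to a delay.

**Proposition 3.1.** *Assume **B1** and **B3**. Let $Q_n\in\mathcal E_{1,\ell}(M_n)$, $M_n\le\infty$, satisfy $Q_n(S_n)\ge c_0>0$ along a subsequence. Then $\alpha_+=\alpha_-$ and $\ell\ge\ell_0$. Along a further subsequence there is an integer $D\in[1,\ell-\ell_0+1]$ such that, with*
$$
U=\gamma_{Ds}(u-\bar u_s),\qquad\kappa_s=\frac2{\gamma_{Ds}\bar u_s},
$$
*the following hold for $s=\pm$.*

*(a) $\tilde\beta=\phi+O(\delta)$, and $E_sU^j=E\xi_0^j+O(\delta)$ for each $j$.*

*(b) $\bar g_k=c_{ks}U+O(\delta^2)$, where $c_{0s}=\kappa_s$ and $\mathcal C_s(z):=\sum_{k=0}^\ell c_{ks}z^k=z^D(1-\beta z)+O(\delta)$ coefficientwise.*

*(c) $E_-g_k-E_+g_k=\omega_-1_{\{k=1\}}+O(\delta)$, $\ \kappa_+-\kappa_-=O(\delta^2)$, and $\liminf M_n|\kappa_+|\ge2$.*

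**Proof:** We use Lemma 3.1(b) throughout, and pass to subsequences freely.

*i) The autoregressive coefficient.* Let $k=\ell+1$. Condition on $s_{-N}=\dots=s_{k-2}=+$ and $s_{k-1}=s$. Under $Q_n^*$, $\operatorname{Cov}(X_k,X_0)=0$. Under $P$,
$$
\operatorname{Cov}(X_k,X_0)=(\phi_s-\tilde\beta)\,\phi_+^{k-2}\operatorname{Cov}(h_1,Z_0-\tilde\beta Z_{-1}).
$$
As $N\to\infty$, the last covariance converges, uniformly in $|\tilde\beta|\le1$, to
$$
(1-\tilde\beta\phi_+)\,\frac{\alpha_+(1-\phi_+\beta)}{1-\phi_+^2}\,E\xi_0^2,
$$
which is bounded away from zero. Fixing a large $N$ gives $\tilde\beta=\phi_s+O(\delta)$ for both signs. Hence $\alpha_+=\alpha_-$ and, under $P$,
$$
X_t=\omega_0+\omega_-1_{\{s_{t-1}=-\}}+\xi_t-\beta\xi_{t-1}+O(\delta),\qquad \omega_0=\omega+(1-\beta)E\log\eta_0^2. \tag{3.2}
$$

*ii) The modulus of the innovation becomes constant.* Fix $s$, and condition on all the relevant signs being $s$. Under $Q_n^*$, the centered version of $X_t$ is $\sum_k\bar g_k(\zeta_{t-k})$. The summands are independent and centered, so they have bounded moments of all orders. Thus $(\bar g_0,\dots,\bar g_\ell)$ converges in law and in moments to some $(A_0,\dots,A_\ell)$.

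For iid copies of this vector, the process $X_t^\infty=\sum_kA_{k,t-k}$ has the moments of $(\xi_t-\beta\xi_{t-1})$, and therefore the same law. In particular each $A_k$ has an exponential moment.

We claim that $A_0=0$. Suppose not. For $k\ge1$, the variable $\bar g_k+\tilde\beta\bar g_01_{\{k=1\}}$ is tight and is an affine function of $e^{\bar g_0/2}$, whose limit is nondegenerate. The coefficients of this affine function are therefore bounded, and
$$
A_k=\Gamma_ke^{A_0/2}-\phi A_01_{\{k=1\}}+\text{const}
$$
for some numbers $\Gamma_k$. If the largest $k$ with $\Gamma_k\ne0$ were at least $2$, we would have $\operatorname{Cov}(X_k^\infty,X_0^\infty)=\Gamma_k\operatorname{Cov}(e^{A_0/2},A_0)\ne0$, which is false. So $A_k=0$ for $k\ge2$.

Let $\Phi(x,y)=Ee^{xA_0+yA_1}$. Computing $E\exp(xX_0^\infty+yX_1^\infty)$ in two ways gives, in $(0,\infty]$,
$$
\Phi(0,x)\,\Phi(x,y)\,\Phi(y,0)=\Lambda(-\beta x)\,\Lambda(x-\beta y)\,\Lambda(y). \tag{3.3}
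$$

Suppose first that $\beta=0$. Then (3.3) yields $\Phi(x,y)=\Phi(x,0)\Phi(0,y)$ near the origin. So $A_1$, a function of $A_0$, is independent of $A_0$ and must vanish. Then $A_0$ has the density $f$. But $\Gamma_1e^{x/2}-\phi x$ takes each value at most twice, so $A_1$ cannot be constant. This is a contradiction.

Suppose now that $\beta>0$, and consider $(x,y)$ near $(-\frac12,0)$. By (1.1) and (3.3), $\Phi(0,x)\Phi(x,y)$ is finite if and only if $x-\beta y>-\frac12$. Taking $y<0$ shows that $\Phi(0,x)$ is finite for all $x$ near $-\frac12$. Hence, on a smaller neighborhood,
$$
\Phi(x,y)<\infty\iff x-\beta y>-\tfrac12 .
$$
On the other hand,
$$
xA_0+yA_1=(x-\phi y)A_0+y\Gamma_1e^{A_0/2}+\text{const}.
$$
The event $\{A_0>0\}$ contributes a finite amount to $\Phi(x,y)$, because $x-\phi y<0$ and $\Gamma_1e^{A_0/2}$ has an exponential moment. On $\{A_0\le0\}$ the second term is bounded. So the finiteness of $\Phi(x,y)$ depends only on $x-\phi y$. Since $\phi\ne\beta$, this is again a contradiction. Thus $A_0=0$.

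*iii) The limiting filter.* The variables $\gamma_{ks}(u-\bar u_s)$ are proportional to one another. Hence $A_k=d_kA_D$, where $D\ge1$ is the first index with $A_D\ne0$. The last nonzero autocovariance of $X^\infty$ is at lag $\ell_0-1$, so the last nonzero $d_k$ has index $D+\ell_0-1$. In particular $\ell\ge D+\ell_0-1\geq\ell_0$.

If $\beta>0$, the cumulants of order $\nu$ of $(X_0^\infty,X_1^\infty)$ give
$$
d_{D+1}^j\operatorname{cum}_\nu(A_D)=(-\beta)^j\operatorname{cum}_\nu(\xi_0)\ne0,\qquad j=1,2,
$$
whence $d_{D+1}=-\beta$. In both cases $\sum_kd_kz^k=z^D(1-\beta z)$ and $\operatorname{cum}_\nu(A_D)=\operatorname{cum}_\nu(\xi_0)$.

For an arbitrary sign pattern, the conditional variance of $X_0$ under $Q_n^*$ is $\sum_kE_{s_{-k}}\bar g_k^2$. By (3.2) its limit does not depend on the pattern. So each $\operatorname{Var}A_k$, and hence $D$, is the same for both signs.

*iv) Linearization.* We have $u=\bar u_s(1+\kappa_sU/2)$, where $U$ has bounded moments and the nondegenerate limit $A_D$. For an independent copy $(u',U')$, step *ii)* gives
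$$
\frac u{u'}-1=\frac{U-U'}{2/\kappa_s+U'}\to0\quad\text{in probability},
$$
and therefore $\kappa_s\to0$.

Write $2\log(1+\kappa_sU/2)=\bar g_0+c_n$, with $c_n$ nonrandom. Both the left-hand side and $\bar g_0$ tend to $0$ in probability, so $c_n\to0$. The variable $\bar g_0+c_n-\kappa_sU$ has bounded moments, and it is bounded by $\kappa_s^2U^2$ on $\{|\kappa_sU|\le1\}$. The complementary event has probability $O(|\kappa_s|^j)$ for every $j$. By the Cauchy–Schwarz inequality this variable is $O(\kappa_s^2)$, and taking expectations gives $c_n=O(\kappa_s^2)$.

It follows that $\bar g_k=c_{ks}U+O(\kappa_s^2)$, with
$$
\mathcal C_s(z)=\kappa_s(1-\tilde\beta z)+\sum_{k=1}^\ell\frac{\gamma_{ks}}{\gamma_{Ds}}z^k\ \longrightarrow\ z^D(1-\beta z).
$$
Write $\mathcal C_s(z)=c_{Ds}z^D(1-\beta z)\{1+e(z)\}$ and $\varrho=\sup_{|z|=1}|e(z)|$. Then $\varrho\to0$ and $|\kappa_s|\le C\varrho$. The Fourier transform of the cumulants of order $\nu$ is a finite sum, and comparing it under the two laws gives
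$$
\operatorname{cum}_\nu(U)\prod_{i=1}^\nu\mathcal C_s(z_i)=\operatorname{cum}_\nu(\xi_0)\prod_{i=1}^\nu(1-\beta z_i)+O(\delta+\varrho^2),
$$
uniformly over $|z_i|=1$ with $z_1\cdots z_\nu=1$. So $\sum_ie(z_i)$ is constant on this set, up to $O(\delta+\varrho^2)$.

Average over independent uniform $z_2,\dots,z_{\nu-1}$. Since $\nu\ge3$, $z_\nu$ is then uniform too, and we find that $e(z_1)$ is constant up to $O(\delta+\varrho^2)$. That constant is itself $O(\delta+\varrho^2)$, because the coefficient of $z^D$ in $z^D(1-\beta z)e(z)$ is zero. Thus $\varrho=O(\delta+\varrho^2)$, and so $\varrho=O(\delta)$.

This proves (b). The cumulant of order $j\ge2$ of $X_0$ now gives $\{1+(-\beta)^j\}\{\operatorname{cum}_j(U)-\operatorname{cum}_j(\xi_0)\}=O(\delta)$, which completes (a).

*v) Conditional means.* Under $Q_n^*$, the mean of $X_0$ given the signs is $\sum_kE_{s_{-k}}g_k$. Comparison with (3.2) gives the first assertion of (c).

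For $k=0$ it implies $\bar u_+/\bar u_-\to1$, since $E_s\log u^2=2\log\bar u_s+O(\delta^2)$. As $E_{Q_n^*}u^2\le1+O(1/n)$, we obtain $\limsup\bar u_\pm\le1$, and hence $\liminf M_n|\kappa_+|\ge2$. For $k=0$ and $k=D$ together it implies $2/\kappa_--2/\kappa_+=O(1)$, so that $\kappa_+-\kappa_-=O(\delta^2)$. $\Box$

**Proof of Theorem 3.1:** Consider the test that rejects on $S_n$. Its power tends to one. In case (i), Proposition 3.1 shows that its size over $\mathcal E_{1,\ell}(\infty)$ tends to zero.

In case (ii) with $M_n/\sqrt n\to0$, choose $\delta$ so that in addition $M_n\delta\to0$. Then $\kappa_+=O(\delta)$ is incompatible with $\liminf M_n|\kappa_+|\ge2$, so the size over $\mathcal E_{1,\ell}(M_n)$ again tends to zero. The case $M_n/\sqrt n\to\infty$ follows from Theorem 2.1. $\Box$

## 4. Optimal power at the critical rate

Let $\mathsf N$ be a standard normal variable.

**Theorem 4.1 (Limit of the power envelope).** *Assume **B1** and **B3**, with $\alpha_+=\alpha_-$ and $\omega_-=0$. Put*
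$$
I=J-\frac{1-\phi^2\beta^2}J\quad\text{if }\beta>0,\qquad I=J-\frac{1-\phi^2}J\quad\text{if }\beta=0 .
$$
*If $M_n/\sqrt n\to m\in(0,\infty)$, then*
$$
\pi_n\big(P,\mathcal E_{1,\ell_0}(M_n)\big)\to\Pr(|\mathsf N|\le x^*),\qquad\text{where}\quad\Pr\Big(\Big|\mathsf N+\frac{2\sqrt I}m\Big|\le x^*\Big)=a .
$$

For Gaussian innovations, $J=\pi^2/4$. With $\alpha=0.021$ and $\beta=0.972$, the values fitted by FWZ to the US dollar, and with $\omega_-=0$, we get $I\approx2.44$. At the 5% level the best limiting power then falls to one half at $M_n\approx1.36\sqrt n$.

**Proof:** *i) The least favorable direction.* Let $\mathbf 1_j$ be the unit sequence at index $j$. Let $\mathcal V$ be the span of $(\phi^{j-1}1_{\{j\ge1\}})_j$ and, if $\beta>0$, of $(\beta^{j-1}1_{\{j\ge1\}})_j$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ in $\ell^2(\mathbb Z)$. Inverting the Gram matrix shows that $\|\Pi\mathbf 1_1\|^2$ equals $1-\phi^2\beta^2$ if $\beta>0$, and $1-\phi^2$ if $\beta=0$. The sequence $w=\mathbf 1_{-1}-J^{-1}\Pi\mathbf 1_1$ therefore satisfies
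$$
\langle w,e\rangle=0\ \ (e\in\mathcal V),\qquad\langle w,\mathbf 1_{-1}\rangle=\langle w,w\rangle=I>0. \tag{4.1}
$$

*ii) No test does better.* Write
$$
\sum_jw_jz^j=\frac1z+\frac{x_1z}{1-\beta z}+\frac{x_2z}{1-\phi z},
$$
with $x_1=0$ if $\beta=0$. This is the sequence (2.3) for $\dot{\mathcal B}(z)=\alpha+x_1z$ and $\dot{\mathcal A}(z)=-x_2z$. The largest news coefficient in (2.1) has modulus $2/|\kappa|+O(1)$. So for a suitable $C$, the two choices $\kappa=\pm2/(M_n-C)$ give laws in $\mathcal E_{1,\ell_0}(M_n)$.

A test based on the returns is also a test in the larger experiment of Lemma 2.1. In that experiment the two log-likelihood ratios with respect to $P$ are
$$
\pm\frac2mT_n-\frac{\Delta^2}2+o_P(1),\qquad\Delta=\frac{2\sqrt I}m .
$$
Let $\varphi_n$ be tests of level $a$. Along a subsequence, $(\varphi_n,T_n/\sqrt I)$ converges in law under $P$ to some $(\varphi,\mathsf N)$. Averaging the two level constraints and using Fatou's lemma gives
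$$
E\{\varphi\,e^{-\Delta^2/2}\cosh(\Delta\mathsf N)\}\le a .
$$
By the Neyman–Pearson lemma, $E\varphi$ is largest for $\varphi=1_{\{|\mathsf N|\le x^*\}}$. Hence $\limsup\pi_n\le\Pr(|\mathsf N|\le x^*)$.

*iii) A test.* Fix $K\ge1$, and let $\psi_K$ be the projection of $\psi$ in $L^2(f)$ onto the polynomials of degree at most $K$. Then
$$
E\psi_K(\xi_0)=0,\qquad E\xi_0\psi_K(\xi_0)=1,\qquad E\psi_K'(\xi_0)=E\psi_K^2(\xi_0).
$$
From now on, define $J_K$, $I_K$, $w$, $\langle\cdot,\cdot\rangle$ and $T_n$ with $\psi_K$ in place of $\psi$. Relations (1.3) and (4.1) still hold, and $I_K\to I$ as $K\to\infty$.

Define residuals by $R_1=0$ and $R_t=\beta R_{t-1}+Z_t-\phi Z_{t-1}-\omega_0$. Take $\delta=n^{-2/5}$, and reject on
$$
S_n\cap\{|T_n(R)|\le x\sqrt{I_K}\},\qquad\text{where }x\text{ satisfies }\Pr\Big(\Big|\mathsf N+\frac{2\sqrt{I_K}}m\Big|\le x\Big)<a .
$$
Under $P$, $R_t-\xi_t=O(\lambda^t)$, so the power tends to $\Pr(|\mathsf N|\le x)$. It remains to show that the size is at most $a$ for large $n$. We can then let $K\to\infty$ and $x\to x^*$.

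*iv) The residuals under the null.* It suffices to consider sequences $Q_n\in\mathcal E_{1,\ell_0}(M_n)$ with $Q_n(S_n)\ge c_0>0$. By Lemma 3.1(a), it suffices to bound the rejection probability under $Q_n^*$. Proposition 3.1 applies with $D=1$. Extend $(\zeta_t)_{1-\ell_0\le t\le n}$ to a two-sided iid sequence and put
$$
\bar R_t=\frac{1-\phi B}{(1-\beta B)(1-\tilde\beta B)}X_t-\frac{\omega_0}{1-\beta}.
$$
On $S_n$ we have $|\bar R_t|\le Cb_n$ and $|R_t-\bar R_t|\le Cb_n\lambda^t$, so $T_n(R)-T_n(\bar R)\to0$ uniformly there.

By (3.2) and Proposition 3.1, $\bar R_t=U_{t-1}+W_t$ with
$$
W_t=\sum_{j\ge-1}\{e_j(s_{t-j-1})U_{t-j-1}+m_j(s_{t-j-1})\}+O(\delta^2).
$$
Here $|e_j(s)|+|m_j(s)|\le C\delta\lambda^j$, and
$$
\sum_je_j(s)z^j=\frac{\mathcal C_s(z)-z(1-\beta z)}{z(1-\beta z)}+\frac{(\tilde\beta-\phi)z}{1-\phi z}.
$$
Since $\mathcal C_s$ has degree at most $\ell_0$, the sequence $e(s)$ belongs to $\kappa_s\mathbf 1_{-1}+\mathbb R\mathbf 1_0+\mathcal V$. Let $\bar e$ be its average over the sign. By (4.1) and Proposition 3.1(c),
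$$
\langle w,\bar e\rangle=\kappa_+I_K+O(\delta^2).
$$

*v) The statistic under the null.* For $j\ne0$, Taylor's formula gives, uniformly in $j$,
$$
\begin{aligned}
E\psi_K(\bar R_0)\bar R_{-j}&=E\psi_K'(U_{-1})W_0U_{-j-1}+E\psi_K(U_{-1})W_{-j}+O(\delta^2)\\
&=J_K\bar e_j+\bar e_{-j}+O(\delta^2).
\end{aligned}
$$
The second equality uses independence across dates, $E_sU=0$ and Proposition 3.1(a), which gives in particular $E_s\psi_K(U)=O(\delta)$. Since $\sqrt n\,\delta^2\to0$,
$$
ET_n(\bar R)=\sqrt n\,\kappa_+I_K+o(1).
$$

Let $T_n^U$ be the statistic computed from $(U_{t-1})$. It is centered, and the moments of $U$ converge to those of $\xi_0$. So the argument for (1.3), applied to a triangular array, gives $T_n^U\stackrel d\to\mathcal N(0,I_K)$.

The difference $\sqrt n\{T_n(\bar R)-T_n^U\}$ is a sum over $t$ of terms that are $O(\delta)$. The term of index $t$ is within $O(\lambda^k)$ of a function of $\zeta_{t-k},\dots,\zeta_{t+1}$. The covariances at lag $k$ are thus $O(\min(\delta^2,\lambda^k))$, and $\operatorname{Var}\{T_n(\bar R)-T_n^U\}\to0$. Therefore
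$$
\frac{T_n(\bar R)}{\sqrt{I_K}}-\sqrt n\,\kappa_+\sqrt{I_K}\stackrel d\to\mathsf N,\qquad\liminf\sqrt n\,|\kappa_+|\ge\frac2m .
$$
Since $\Pr(|\mathsf N+y|\le x)$ decreases in $|y|$, the upper limit of the size is less than $a$. $\Box$

The lower bounds above use only invertible processes, and the tests make no invertibility assumption. Theorems 2.1, 3.1 and 4.1 therefore hold unchanged if the null is restricted to processes that are invertible in the sense of Section 1.

## 5. Test of AS-Log-GARCH(1,1)

Let $\mathcal L$ be the set of laws of the stationary AS-Log-GARCH(1,1) processes with $|\alpha_\pm+\beta|<1$. The innovation law is arbitrary, and no separate bound is placed on $\alpha_\pm$ or $\beta$.

**Theorem 5.1 (The reverse problem is solvable).** *Let $P$ be a Gaussian EGARCH(1,1) with $0<\tilde\beta<1$ and $\max(\gamma_{1+},\gamma_{1-})>0$. Then $\pi_n(P,\mathcal L)\to1$.*

**Proof:** This $P$ has the properties used in Section 3.1, so we can define $S_n$ and reject on it. Every law in $\mathcal L$ satisfies (3.1) with $\ell=1$ and $\mu_\pm=\alpha_\pm+\beta$, since
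$$
X_t=\omega+\omega_-1_{\{s_{t-1}=-\}}+\log\eta_t^2-\beta\log\eta_{t-1}^2 .
$$
Suppose that $Q_n\in\mathcal L$ and $Q_n(S_n)\ge c_0>0$ along a subsequence. Choose $s$ with $\gamma:=\gamma_{1s}>0$, and condition on a long run of signs $s$. Let $u=|\mathsf N|$, $A_0=\log u^2$ and $A_1=\gamma u-\tilde\beta A_0$.

Under $Q_n^*$, $\operatorname{Cov}(X_2,X_0)=0$. Under $P$, as in step *i)* of Proposition 3.1, this covariance is $\tilde\beta-\mu_s$ times a factor that converges, as the run lengthens, to $(1-\mu_s\tilde\beta)\rho$. Here
$$
\rho=\gamma\operatorname{Cov}(u,A_0)+\frac{\tilde\beta\gamma^2\operatorname{Var}u}{1-\tilde\beta^2}>0 .
$$
Hence $\mu_s\to\tilde\beta$. Under $P$, the cumulants of order at least two of $(X_t)$ therefore converge to those of $(A_{0,t}+A_{1,t-1})$.

Under $Q_n^*$, $(X_t)$ is a first-order moving average of a scalar iid sequence. Its coefficients are proportional to a unit vector $(d_0,d_1)$, which we may assume converges. Let $k_{ij}$ be the joint cumulant of $i$ copies of $X_0$ and $j$ copies of $X_1$. Then
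$$
d_1k_{i+1,j}=d_0k_{i,j+1}\quad(i,j\ge1),\qquad k_{11}=d_0d_1\operatorname{Var}X_0, \tag{5.1}
$$
and these identities pass to the limit.

For $i,j\ge1$, the limiting $k_{ij}$ are the derivatives at the origin of $\log\Phi$, where
$$
\Phi(x,y)=Ee^{xA_0+yA_1}=E\,u^{2(x-\tilde\beta y)}e^{\gamma yu}.
$$
This function is analytic on the half-plane $x-\tilde\beta y>-\frac12$, with a simple pole along the boundary. By (5.1) and analyticity, $\partial_x\partial_y\log\Phi$ is constant along lines of direction $(d_1,-d_0)$. Near any boundary point it equals $-\tilde\beta(x-\tilde\beta y+\frac12)^{-2}+O(1)$. The lines must therefore be parallel to the boundary, that is, $d_1=-\tilde\beta d_0$.

The second identity in (5.1) then reads
$$
0=(1+\tilde\beta^2)\operatorname{Cov}(A_0,A_1)+\tilde\beta(\operatorname{Var}A_0+\operatorname{Var}A_1)=(1-\tilde\beta^2)\rho,
$$
a contradiction. So $\sup_{Q\in\mathcal L}Q(S_n)\to0$. $\Box$

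## 6. Conclusion

When the innovation law is unspecified, the two testing problems of FWZ are not symmetric. A Gaussian EGARCH(1,1) with positive coefficients can refute the first-order Log-GARCH hypothesis with persistence below one. A stationary, invertible Gaussian Log-GARCH(1,1) with equal slopes can never refute the EGARCH(1,2) hypothesis. To reject that hypothesis one must restrict it. Under **B1** and **B3**, a bound $o(\sqrt n)$ on the news coefficients is enough, and a bound of larger order than $\sqrt n$ gives no asymptotic gain.

Our tests are tuned to the alternative and serve to show that the lower bounds are attained. We have not constructed a single test that attains the envelope at all alternatives. The matching results are proved only for nulls with one autoregressive lag, and skewed innovations under the alternative are not treated.
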